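\documentclass[onecolumn,12pt,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}
\def\tp{\mathrm{T}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}

\begin{document}

\title{A Threshold for the Number of Hidden Agents Needed to Realize Linear Maps by Opinion Dynamics in Signed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies which linear maps of $n$ opinions can be produced, to any accuracy, by a signed Laplacian flow whose topology, weights and signs may vary freely in time. State transition matrices of such flows have $\infty$-norm at most one, and every matrix obeying this bound can be produced if $n$ hidden agents are added. It is shown that this doubling of the network is asymptotically unavoidable for most maps, unless they are strongly attenuated. For a map drawn uniformly from the $\infty$-norm ball of radius $\rho\leq1$, with probability tending to one, the least number of hidden agents is $(1-o(1))n$ if $\rho\sqrt n\to\infty$ and is $o(n)$ if $\rho\sqrt n\to0$. A uniformly drawn stochastic matrix also needs $(1-o(1))n$ hidden agents, so the known upper bound on the number of hidden states of a continuous-time Markov chain is asymptotically tight.
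\end{abstract}

\section{Introduction}

In a signed network, each agent moves its opinion toward those of its friends and toward the opposites of those of its enemies. The resulting Laplacian flows \cite{a:13} are a standard model of polarization, and much is known about their convergence when the topology changes in time \cite{pmc:16,sab:19}. One main tool is to lift a signed network of $n$ agents to a conventional, purely cooperative network of $2n$ agents \cite{h:14}. Meng, Meng and Hong \cite{mmh:17} carried this out for the state transition matrix $\Phi$. They wrote $\Phi=\Phi_{\mathrm{even}}-\Phi_{\mathrm{odd}}$ with two nonnegative matrices whose sum is stochastic, and obtained $\|\Phi\|_{\infty}\leq1$ with no hypothesis on connectivity or signs. This raises the converse question: which matrices obeying that bound can a network produce, and how many agents does it take?

For conventional networks without extra agents, this is the embedding problem for nonhomogeneous Markov chains. Not every stochastic matrix is embeddable \cite{g:70}, and the three-state case has been analyzed in detail \cite{jr:79,r:26}. Owen, Kolchinsky and Wolpert \cite{okw:19} showed that every stochastic matrix can be obtained in the limit once hidden states are allowed. They found the least number of hidden states for deterministic maps. For general maps they gave an upper bound, which implies that doubling the state space is enough. We know of no earlier lower bound that grows with $n$ when the transitions are unconstrained. If the Laplacian constraint is dropped, so that agents may amplify their states, then every matrix of positive determinant is reachable without extra agents \cite{ce:15}.

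In this paper, we locate the threshold at which attenuation can replace hidden agents. Let $P$ be uniform on the ball $\|P\|_{\infty}\leq\rho\leq1$, let $\lambda=\rho\sqrt n$, and let $h(P)$ be the least number of hidden agents with which $P$ can be produced to any accuracy. With probability tending to one,
\[
h(P)\leq\big\lceil26n\sqrt{\lambda}\,\big\rceil
\qquad\hbox{and, if $\lambda\geq2$,}\qquad
h(P)>n-Cn\left(\frac{\ln\lambda}{\lambda}\right)^{1/3},
\]
where $C$ is an absolute constant. The lower bound holds for all topologies, weights and time horizons, and it also holds for uniformly drawn stochastic matrices with $\rho=1$. The upper bound comes from a construction that works for every matrix of small spectral norm, provided that any two agents may interact with either sign.

The paper proceeds as follows. Section \ref{sec2} gives the model and the probabilistic facts that we use. Section \ref{sec3} proves the lower bounds. Section \ref{sec4} constructs networks with few hidden agents and deduces the threshold. Section \ref{sec5} concludes.

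{\it Notations:} Let $\mathcal{I}_{n}=\{1,\ldots,n\}$, with $n\geq2$. For a matrix $M$, $\|M\|_{\infty}$ is the largest absolute row sum, $\|M\|_{2}$ the spectral norm, $\|M\|_{F}$ the Frobenius norm, and $\sigma_{1}(M)\geq\sigma_{2}(M)\geq\cdots$ are the singular values. The submatrix formed by the rows in a set $J$ is $M_{J}$. For a vector, $\|\cdot\|_{1}$ is the sum of absolute entries and $\|\cdot\|$ is the Euclidean norm. Let $\mathcal{B}_{n}(\rho)=\{P\in\R^{n\times n}:\|P\|_{\infty}\leq\rho\}$, and let $\mathcal{S}_{n}$ be the set of $n\times n$ row-stochastic matrices. We use Weyl's inequality $\sigma_{i+j-1}(M+M')\leq\sigma_{i}(M)+\sigma_{j}(M')$ and the bound $\sigma_{j}(M)\leq\|M\|_{F}/\sqrt j$.

\section{Preliminaries of Signed Networks}\label{sec2}

\subsection{Hidden Agents and Realizable Maps}

Consider $N=n+h$ agents obeying
\begin{equation}\label{flow}
\dot{x}_{i}(t)=-\sum_{j\neq i}|a_{ij}(t)|\,x_{i}(t)+\sum_{j\neq i}a_{ij}(t)\,x_{j}(t),\qquad i\in\mathcal{I}_{N},
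\end{equation}
where the $a_{ij}$ are arbitrary integrable real functions on an interval $[t_{0},t_{f}]$. Let $\Phi(t,\tau)$ be the state transition matrix. Agents $1,\ldots,n$ are {\it visible}. The other $h$ agents are {\it hidden} and start with opinion zero. The final visible opinions are obtained from the initial ones by the matrix
\begin{equation}\label{block}
P=\begin{bmatrix}I_{n}&0\end{bmatrix}\Phi(t_{f},t_{0})\begin{bmatrix}I_{n}\\0\end{bmatrix},
\end{equation}
which we call {\it exactly realizable} with $h$ hidden agents. Let $\mathcal{R}_{n,h}$ be the closure of the set of these matrices. It contains all limits as $t_{f}\to\infty$, and it increases with $h$. Define
\[
h(P)=\min\{h\geq0:P\in\mathcal{R}_{n,h}\}.
\]

\begin{lem}\label{Lstep}
The system (\ref{flow}) has the following properties.
\begin{enumerate}
\item $\|\Phi(t,\tau)\|_{\infty}\leq1$ for all $t\geq\tau$.
\item If $\|w\|_{1}\leq1$ and $w_{i}>0$, then the update $x_{i}\leftarrow\sum_{j}w_{j}x_{j}$, with all other opinions unchanged, is performed exactly by piecewise constant weights with finitely many switchings.
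\end{enumerate}
\end{lem}

\begin{IEEEproof}
See Appendix \ref{ap1}.
\end{IEEEproof}

Since $\mathcal{R}_{n,h}$ is closed, updates with $w_{i}=0$ may also be used to prove membership in it. We say that an agent {\it stores} a row vector $v\in\R^{n}$ if its opinion equals $\sum_{j\leq n}v_{j}x_{j}(t_{0})$. An agent is {\it free} if what it stores is no longer needed, and it may then be overwritten. If $h\geq1$ and the rows of $P$ are stored by any $n$ agents, they can be moved to the visible agents in the right order by copying through a free agent. In particular, with $h=n$ we can write each row of any $P\in\mathcal{B}_{n}(1)$ into its own hidden agent. Hence
\begin{equation}\label{double}
\mathcal{R}_{n,n}=\mathcal{B}_{n}(1).
\end{equation}

\subsection{Random Maps and Random Subsets}

We treat two random models together. In the {\it signed model}, $P$ is uniform on $\mathcal{B}_{n}(\rho)$ with $0<\rho\leq1$. In the {\it conventional model}, $P$ is uniform on $\mathcal{S}_{n}$ and we put $\rho=1$.

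\begin{lem}\label{Lrand}
In both models one can write $P=(\rho/n)DR$, where $D$ is diagonal and $R$ has independent entries with densities at most one, so that with probability tending to one, uniformly in $\rho$,
\begin{equation}\label{good}
\|D-I\|_{2}\leq n^{-1/3},\qquad\|R\|_{F}\leq2n,\qquad\sigma_{2}(R)\leq3\sqrt n.
\end{equation}
In the signed model, also $\|P\|_{2}\leq4\rho/\sqrt n$ with probability tending to one.
\end{lem}

\begin{IEEEproof}
Independent standard exponential variables, divided by their sum, are uniform on a simplex. In the conventional model, take $R$ with exponential entries and $D_{ii}=n/\sum_{j}R_{ij}$. In the signed model, attach independent uniform signs to these entries and take $D_{ii}=n/(\zeta_{i}+\sum_{j}|R_{ij}|)$, where the $\zeta_{i}$ are further independent exponential variables.

The first two bounds in (\ref{good}) follow from Chernoff's bound and the law of large numbers. For independent identically distributed entries with variance $v$ and finite fourth moment, $\|R-\E R\|_{2}/\sqrt n\to2\sqrt v$ in probability \cite{ybk:88}. Here $v\leq2$, and $\E R$ has rank at most one and vanishes in the signed model. This gives the remaining bounds.
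\end{IEEEproof}

We also need two published results.

\begin{lem}[Rudelson and Vershynin \cite{rv:15}]\label{Lball}
There is an absolute constant $C_{0}\geq1$ with the following property. If $\xi$ has independent coordinates with densities at most one and $\Pi$ is an orthogonal projection of rank $d$, then $\Pr\{\|\Pi\xi-z\|\leq u\sqrt d\}\leq(C_{0}u)^{d}$ for all $z$ and all $u>0$.
\end{lem}

Let $H\subseteq\R^{n}$ be a subspace of dimension $k$, and let the columns of $U$ be an orthonormal basis of it. The {\it determinantal law} of $H$ gives probability $(\det U_{T})^{2}$ to each $k$-element set $T\subseteq\mathcal{I}_{n}$.

\begin{lem}[Lyons {\cite[Section 6]{l:03}}]\label{Lnest}
If $H_{1}\subseteq\cdots\subseteq H_{m}$, then there are random sets $T_{1}\subseteq\cdots\subseteq T_{m}$ such that each $T_{j}$ has the determinantal law of $H_{j}$.
\end{lem}

Lyons proves stochastic domination for two nested subspaces. Strassen's theorem \cite{s:65} turns this into a monotone coupling, and consecutive couplings can be glued.

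\section{Separation of Past and Future: A State Transition Matrix-Based Lower Bound}\label{sec3}

A network that realizes $P$ also factors it at every instant. Put
\[
X(t)=\Phi(t,t_{0})\begin{bmatrix}I_{n}\\0\end{bmatrix}\in\R^{N\times n},\qquad
Y(t)=\begin{bmatrix}I_{n}&0\end{bmatrix}\Phi(t_{f},t)\in\R^{n\times N}.
\]
These matrices are continuous in $t$, and by Lemma \ref{Lstep},
\begin{equation}\label{factor}
P=Y(t)X(t),\qquad\|X(t)\|_{\infty}\leq1,\qquad\|Y(t)\|_{\infty}\leq1.
\end{equation}
With well under $2n$ agents, the network must let many inputs fade while many outputs are still unformed. The next lemma makes this precise.

\begin{lem}\label{Lcross}
Let $k\geq1$, $0\leq h\leq n-5k$ and $0<\beta\leq1$. If the matrix (\ref{block}) satisfies $\sigma_{k+2}(P)\leq\beta$, then at some time $t$,
\[
\sigma_{n-2k+1}(X(t))\leq\sqrt\beta\qquad\hbox{and}\qquad\sigma_{n-2k+1}(Y(t))\leq\sqrt\beta.
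\]
\end{lem}

\begin{IEEEproof}
Put $r=n-2k+1$ and fix $t$. Let $F\subseteq\R^{n}$ and $G\subseteq\R^{N}$ be spanned by the first $r$ right singular vectors of $X(t)$ and of $Y(t)$. The subspace $\{v\in F:X(t)v\in G\}$ has dimension at least $2r-N\geq k+2$. On it, $\|Pv\|\geq\sigma_{r}(Y(t))\sigma_{r}(X(t))\|v\|$. Therefore
\begin{equation}\label{prod}
\sigma_{r}(X(t))\,\sigma_{r}(Y(t))\leq\beta,\qquad\forall t\in[t_{0},t_{f}].
\end{equation}
We have $\sigma_{r}(X(t_{0}))=1$. Since $\sigma_{r}(Y(t_{f}))=1$, (\ref{prod}) gives $\sigma_{r}(X(t_{f}))\leq\beta$. By continuity, $\sigma_{r}(X(t))=\sqrt\beta$ at some time, and then $\sigma_{r}(Y(t))\leq\sqrt\beta$ by (\ref{prod}).
\end{IEEEproof}

To use the norm bounds in (\ref{factor}), we apply Maurey's sampling method \cite{p:81}. For a row vector $w\in\R^{d}$ with $\|w\|_{1}\leq1$, draw $\mathrm{sign}(w_{j})e_{j}^{\tp}$ with probability $|w_{j}|$, and zero with the remaining probability. The average $\hat w$ of $s$ independent draws is called an {\it $s$-sample} of $w$. It has mean $w$ and lies in a set of at most $\binom{2d+s}{s}$ vectors that does not depend on $w$. If every row of a matrix $B$ has norm at most $b$, then $\E\|(\hat w-w)B\|^{2}\leq b^{2}/s$. Now let $\|M\|_{\infty}\leq1$, and let $\hat M$ consist of independent $s$-samples of the rows of $M$. The rows of $\hat M-M$ are independent and centered, so for every fixed matrix $A$,
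\begin{equation}\label{var}
\E\|A(\hat M-M)B\|_{F}^{2}\leq\|A\|_{F}^{2}\,b^{2}/s.
\end{equation}

We can now show that a realizable matrix has a $k\times k$ block, in suitable bases, that is close to a member of a fixed short list.

\begin{thm}\label{Tcover}
Let $k$, $h$ and $\beta$ be as in Lemma \ref{Lcross}, and let $s$ be an integer with $2n/(k\beta)\leq s\leq n$. There is a family $\mathcal{T}$ of at most $(14n/s)^{6ns}$ triples $(V,W,Z)$, where $V,W\in\R^{n\times k}$ have orthonormal columns and $Z\in\R^{k\times k}$, with the following property. If $P$ is exactly realizable with $h$ hidden agents and $\sigma_{k+2}(P)\leq\beta$, then
\begin{equation}\label{slab}
\|W^{\tp}PV-Z\|_{F}^{2}\leq19k\beta/s\qquad\hbox{for some }(V,W,Z)\in\mathcal{T}.
\end{equation}
\end{thm}

\begin{IEEEproof}
Let $X$ and $Y$ be the factors at the time given by Lemma \ref{Lcross}. Note that $N/s\leq k\beta$ and $1/s\leq\beta$. We sample twice, first to choose $V$ and $W$ and then to choose $Z$.

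Every row $w$ of $X$ or $Y$ satisfies $\E\|\hat w-w\|^{2}\leq1/s$, so some value of its $s$-sample lies within $s^{-1/2}$ of it. Such values form matrices $X_{1}$ and $Y_{1}$ with
\[
\|X-X_{1}\|_{F}^{2}\leq k\beta,\qquad\|Y-Y_{1}\|_{F}^{2}\leq k\beta.
\]
Weyl's inequality gives
\[
\sigma_{n-k+1}(X_{1})\leq\sigma_{n-2k+1}(X)+\sigma_{k+1}(X_{1}-X)\leq2\sqrt\beta,
\]
and the same bound holds for $Y_{1}$. Let $V$ consist of the last $k$ right singular vectors of $X_{1}$, and let $W$ consist of the last $k$ left singular vectors of $Y_{1}$. One such choice is fixed in advance for each possible $X_{1}$ and $Y_{1}$. Then $\|X_{1}V\|_{2}$ and $\|W^{\tp}Y_{1}\|_{2}$ are at most $2\sqrt\beta$. Consequently,
\begin{equation}\label{small}
\|W^{\tp}Y\|_{F}\leq3\sqrt{k\beta},\qquad\hbox{and each row of $XV$ has norm at most }3\sqrt\beta.
\end{equation}

With $V$ and $W$ fixed, take fresh independent samples $\hat X=X+\Xi$ and $\hat Y=Y+\Upsilon$, and put $Z=W^{\tp}\hat Y\hat XV$. Then
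\[
Z-W^{\tp}PV=W^{\tp}Y\Xi V+W^{\tp}\Upsilon XV+W^{\tp}\Upsilon\Xi V.
\]
The three terms are uncorrelated, because $\Xi$ and $\Upsilon$ are independent and centered. The rows of $V$ have norm at most one, and $\|W\|_{F}^{2}=k$. Hence (\ref{var}) and (\ref{small}) give
\[
\E\|W^{\tp}Y\Xi V\|_{F}^{2}\leq\frac{9k\beta}{s},\qquad
\E\|W^{\tp}\Upsilon XV\|_{F}^{2}\leq\frac{9k\beta}{s}.
\]
Conditioning on $\Upsilon$ and using (\ref{var}) twice, we also get
\[
\E\|W^{\tp}\Upsilon\Xi V\|_{F}^{2}\leq\frac{\E\|W^{\tp}\Upsilon\|_{F}^{2}}{s}\leq\frac{k}{s^{2}}\leq\frac{k\beta}{s}.
\]
So some outcome satisfies (\ref{slab}).

The triple $(V,W,Z)$ is determined by $(X_{1},Y_{1},\hat X,\hat Y)$. These four matrices have at most $6n$ rows in total, and each row has at most $\binom{4n+s}{s}\leq(5en/s)^{s}\leq(14n/s)^{s}$ possible values. Let $\mathcal{T}$ contain all triples that arise in this way.
\end{IEEEproof}

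A random matrix is very unlikely to satisfy (\ref{slab}) for a given triple. A union bound therefore yields the main lower bound.

\begin{thm}\label{Tlower}
There are absolute constants $C,c>0$ and a sequence $\varepsilon_{n}\to0$ such that the following holds in both random models. Suppose that $\lambda=\rho\sqrt n\geq2$ and that $h\geq0$ is an integer with
\begin{equation}\label{deficit}
n-h\geq Cn\left(\frac{\ln\lambda}{\lambda}\right)^{1/3}.
\end{equation}
Then, with probability at least $1-\varepsilon_{n}$,
\begin{equation}\label{far}
\|P-P'\|_{F}\geq c\rho\,\frac{n-h}{n},\qquad\forall P'\in\mathcal{R}_{n,h}.
\end{equation}
\end{thm}

\begin{IEEEproof}
Put $c_{0}=1/(3e^{2}C_{0})$, $K=304/c_{0}^{2}$, $C=6(3K)^{1/3}$ and $c=c_{0}/6$. We may assume that $n$ exceeds an absolute constant. Let $k=\lfloor(n-h)/5\rfloor$ and $\kappa=k/n$. Since $2\leq\lambda\leq\sqrt n$, (\ref{deficit}) gives
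\begin{equation}\label{kappa}
\kappa\geq\frac{n-h}{6n},\qquad\kappa^{3}\geq\frac{3K\ln\lambda}{\lambda},\qquad\kappa\geq n^{-1/6}.
\end{equation}

Take $\beta=4\rho/\sqrt n=4\lambda/n$ and $s=\lceil Kn/(k\beta)\rceil=\lceil Kn/(4\kappa\lambda)\rceil$. Then $s/n\leq K/(2\kappa\lambda)$, which is below one because $\kappa\lambda\geq\kappa^{3}\lambda>K$. So Theorem \ref{Tcover} applies, and its error satisfies
\begin{equation}\label{err}
\frac{19k\beta}{s}\leq\frac{19k^{2}\beta^{2}}{Kn}=(c_{0}\rho\kappa)^{2}.
\end{equation}
The function $u\ln(14/u)$ increases on $(0,1]$, so by (\ref{kappa}),
\begin{equation}\label{count}
\ln|\mathcal{T}|\leq\frac{3Kn^{2}}{\kappa\lambda}\ln\frac{28\kappa\lambda}{K}
\leq\frac{3Kn^{2}\ln\lambda}{\kappa\lambda}\leq k^{2}.
\end{equation}

Suppose that (\ref{good}) holds and (\ref{far}) fails. Then some exactly realizable $P'$ has $\|P-P'\|_{F}<c_{0}\rho\kappa$. Put $P_{0}=(\rho/n)R$. By (\ref{good}) and (\ref{kappa}), $\|P-P_{0}\|_{F}\leq2\rho n^{-1/3}\leq c_{0}\rho\kappa$. Thus $\|P'-P_{0}\|_{F}\leq2c_{0}\rho\kappa$, and
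\[
\sigma_{k+2}(P')\leq\sigma_{2}(P_{0})+\sigma_{k+1}(P'-P_{0})
\leq\frac{3\rho}{\sqrt n}+\frac{2c_{0}\rho\kappa}{\sqrt k}\leq\beta.
\]
Applying Theorem \ref{Tcover} to $P'$ and using (\ref{err}), we find a triple in $\mathcal{T}$ with $\|W^{\tp}P_{0}V-Z\|_{F}\leq3c_{0}\rho\kappa$. Equivalently,
\begin{equation}\label{rare}
\|W^{\tp}RV-(n/\rho)Z\|_{F}\leq3c_{0}k.
\end{equation}

The entries of $W^{\tp}RV$ are orthonormal coordinates of a rank $k^{2}$ orthogonal projection of $R\in\R^{n^{2}}$. By Lemma \ref{Lball}, each fixed triple satisfies (\ref{rare}) with probability at most $e^{-2k^{2}}$. The family $\mathcal{T}$ is not random, so by (\ref{count}) the probability that some triple does is at most $e^{-k^{2}}\leq e^{-n^{5/3}}$. Lemma \ref{Lrand} completes the proof.
\end{IEEEproof}

\begin{rem}
On the event (\ref{good}), $\|P\|_{F}\leq4\rho$. So under (\ref{deficit}), a network that lacks a fixed fraction of the $n$ hidden agents must make a fixed relative error. This holds even if its weights are designed with full knowledge of $P$.
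\end{rem}

The factorization (\ref{factor}) also gives explicit hard matrices. The argument is a continuous version of the familiar one that derives pebbling lower bounds from expansion.

\begin{thm}\label{Tplane}
Let $q$ be a prime power, $n=q^{2}+q+1$, and let $M$ be the incidence matrix of a projective plane of order $q$. The stochastic matrix $P=M/(q+1)$ satisfies $h(P)\geq n-2n^{3/4}-1$.
\end{thm}

\begin{IEEEproof}
Let $m$ be the order of the largest square zero submatrix of $M$. All row and column sums of $M$ equal $q+1$, and $\sigma_{2}(M)=\sqrt q$. Testing $M$ on the indicator vectors of that submatrix gives $(q+1)m^{2}/n\leq\sqrt q\,m(1-m/n)$. Hence $m\leq\sqrt q\,(q+1-\sqrt q)\leq n^{3/4}$.

Suppose that $P\in\mathcal{R}_{n,h}$ with $N\leq2n-2m-2$. Take exactly realizable matrices tending to $P$. Along a subsequence, their paths $(Y(t),X(t))$ converge in the Hausdorff metric to a compact connected set $\mathcal{C}$ of pairs satisfying (\ref{factor}). This set contains a pair with $X=[I_{n}~0]^{\tp}$ and a pair with $Y=[I_{n}~0]$.

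For a pair in $\mathcal{C}$ and each $i$, we have $1=\sum_{l,j}Y_{il}X_{lj}\leq\sum_{l,j}|Y_{il}X_{lj}|\leq1$. So all products $Y_{il}X_{lj}$ are nonnegative. For each agent $l$, the support of $[Y_{il}X_{lj}]_{i,j}$ is therefore a rectangle inside the support of $M$. Since $M$ has no $2\times2$ submatrix of ones, this rectangle lies in one row or one column. A {\it labeling} of the pair assigns such a row or column to each agent. The labels together cover the support of $M$.

No labeling uses exactly $n-m-1$ distinct columns. Otherwise it would use at most $n-m-1$ rows and leave a zero submatrix of order $m+1$. Two labelings of one pair can be joined by changing one label at a time, so their numbers of columns lie on the same side of $n-m-1$. This splits $\mathcal{C}$ into two disjoint sets. Both are closed, because there are finitely many assignments of labels and each is valid on a closed set. Both are nonempty, because the two pairs named above have labelings with $n$ columns and with no column, respectively. This contradicts connectedness, so $h\geq n-2m-1$.
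\end{IEEEproof}

\section{Factorization-Based Realization Analysis of Opinion Dynamics}\label{sec4}

We now show that attenuation can replace hidden agents. The inputs will be converted, block by block, into intermediate values, and these will be converted into the outputs in the reverse order. Each output is then only two weighted averages away from the inputs, so losses do not accumulate from block to block. The task is to keep both the number of intermediate values and the coefficients small.

We use an identity from the theory of volume sampling and maximum-volume submatrices \cite{ab:13,mo:18}. For $U\in\R^{n\times k}$, put $\Delta(J)=\det(U_{J}^{\tp}U_{J})$. Suppose that $\Delta(J)>0$ and $i\notin J$, and let $u_{i}$ be row $i$ of $U$. The shortest row vector $g$ supported on $J$ with $gU=u_{i}$ satisfies
\begin{equation}\label{vol}
\|g\|^{2}=u_{i}(U_{J}^{\tp}U_{J})^{-1}u_{i}^{\tp}=\frac{\Delta(J\cup\{i\})}{\Delta(J)}-1.
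\end{equation}

\begin{lem}\label{Ldec}
Let $P$ be invertible with rows $p_{1},\ldots,p_{n}$, let $0=k_{0}<k_{1}<\cdots<k_{m}=n$, and let $0<\alpha<1$. Let $B\subseteq\mathcal{I}_{n}$ contain each index independently with probability $\alpha$. There are random sets $\emptyset=J_{0}\subseteq J_{1}\subseteq\cdots\subseteq J_{m}=\mathcal{I}_{n}$, subspaces $E_{1},\ldots,E_{m}$ of row vectors, and vectors $d_{ij}\in E_{j}$ such that:
\begin{enumerate}
\item $k_{j}\leq|J_{j}|\leq k_{j}+|B|$ and $\dim E_{j}\leq k_{j}-k_{j-1}+|B|$;
\item the vectors in $E_{j}$ vanish in their first $k_{j-1}$ coordinates;
\item $p_{i}=\sum_{j=1}^{m}d_{ij}$, and $d_{ij}=0$ whenever $i\in J_{j-1}$;
\item $\E\|d_{ij}\|^{2}\leq4\|P\|_{2}^{2}/\alpha$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
Let $H_{j}$ be the span of the first $k_{j}$ columns of $P$. Take $T_{1}\subseteq\cdots\subseteq T_{m}$ from Lemma \ref{Lnest}, independently of $B$, and put $J_{j}=T_{j}\cup B$ for $j\geq1$. Let $E_{j}$ consist of the vectors in the span of $\{p_{l}:l\in J_{j}\}$ whose first $k_{j-1}$ coordinates vanish. The first $k_{j}$ columns of $P_{J_{j}}$ are linearly independent, since $T_{j}\subseteq J_{j}$. Hence $\dim E_{j}=|J_{j}|-k_{j-1}$, which gives 1) and 2).

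Fix $j\geq1$, and let the columns of $U$ be an orthonormal basis of $H_{j}$. If $i\in J_{j}$, put $g_{ij}=e_{i}^{\tp}$. Otherwise, let $g_{ij}$ be the vector in (\ref{vol}) for $J=J_{j}$. In both cases $g_{ij}P$ agrees with $p_{i}$ in the first $k_{j}$ coordinates. Put $g_{i0}=0$ and
\[
d_{ij}=(g_{ij}-g_{i,j-1})P.
\]
Then $d_{ij}\in E_{j}$, and 3) follows by telescoping.

By the Cauchy--Binet formula,
\[
\Pr\{J_{j}=J\}=\Delta(J)\,\alpha^{|J|-k_{j}}(1-\alpha)^{n-|J|}.
\]
So by (\ref{vol}), a set $J$ of positive probability with $i\notin J$ contributes at most $\frac{1-\alpha}{\alpha}\Pr\{J_{j}=J\cup\{i\}\}$ to $\E\|g_{ij}\|^{2}$. Summing over these sets and adding the case $i\in J_{j}$, we obtain
\[
\E\|g_{ij}\|^{2}\leq\left(\frac{1-\alpha}{\alpha}+1\right)\Pr\{i\in J_{j}\}\leq\frac1\alpha.
\]
This gives 4).
\end{IEEEproof}

Lemma \ref{Ldec} leads to a construction that is valid for every sufficiently small matrix.

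\begin{thm}\label{Tupper}
If $1\leq h\leq n$ and $\|P\|_{2}\leq h^{2}/(160n^{3})$, then $P\in\mathcal{R}_{n,h}$.
\end{thm}

\begin{IEEEproof}
Since $\mathcal{R}_{n,h}$ is closed, we may take $P$ invertible. Put $b=\lceil h/3\rceil$ and $m=\lceil n/b\rceil\leq2n/b$. Apply Lemma \ref{Ldec} with $k_{j}=\min\{jb,n\}$ and $\alpha=b/(3mn)$. Call row $i$ {\it heavy} if $\sum_{j}\|d_{ij}\|^{2}>1/(2n^{2})$. By Markov's inequality, the expected number of heavy rows is at most
\[
n\cdot2n^{2}\cdot\frac{4m\|P\|_{2}^{2}}{\alpha}\leq\frac{96n^{6}\|P\|_{2}^{2}}{b^{3}}\leq\frac{96\cdot81}{160^{2}}\,b<\frac b3.
\]
Also $\E(m|B|)=b/3$. So we can fix an outcome with at most $b-1$ heavy rows and with $m|B|\leq b-1$.

First write the heavy rows into hidden agents and leave them there. This is allowed because $\|p_{i}\|_{1}\leq\sqrt n\|P\|_{2}\leq1$. At least $n+2b-1$ other agents remain, since $h\geq3b-2$. We use them in two passes.

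{\it Forward pass.} For $j=1,\ldots,m$, write $u/\sqrt n$ into a free agent for each vector $u$ of an orthonormal basis of $E_{j}$. Then free the inputs numbered $k_{j-1}+1,\ldots,k_{j}$. Each update is allowed, because $\|u/\sqrt n\|_{1}\leq1$ and $u$ involves only inputs that are still stored. During step $j$ the number of occupied agents is at most
\begin{equation}\label{space}
(n-k_{j-1})+\sum_{l\leq j}\dim E_{l}\leq n+b+m|B|\leq n+2b-1.
\end{equation}

{\it Backward pass.} For $j=m,\ldots,1$, write each non-heavy row $p_{i}$ with $i\in J_{j}\setminus J_{j-1}$ into a free agent. Then free the basis of $E_{j}$. By 3), this row is a combination of the basis vectors of $E_{1},\ldots,E_{j}$, whose multiples are still stored. There are at most $2n$ coefficients, and the sum of their squares is $\sum_{l}\|d_{il}\|^{2}\leq1/(2n^{2})$. The absolute weights of the update therefore sum to at most
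\[
\sqrt n\cdot\sqrt{2n}\cdot(2n^{2})^{-1/2}=1.
\]
During step $j$ this pass has stored at most $n-|J_{j-1}|\leq n-k_{j-1}$ rows, so (\ref{space}) again bounds the number of occupied agents.

All rows of $P$ are now stored, and they can be moved to the visible agents.
\end{IEEEproof}

Two further constructions cover the case of more than $n/2$ hidden agents and the case of none.

\begin{thm}\label{Tends}
The following statements hold.
\begin{enumerate}
\item Let $n/2\leq h<n$ and $\gamma=\sqrt{h(n-h)/(2h-n+1)}$. If $\|P\|_{\infty}\leq1/(1+2\gamma)$, then $P\in\mathcal{R}_{n,h}$.
\item If $\det P>0$ and $\|P\|_{2}\leq2^{-14}n^{-5/2}$, then $P$ is exactly realizable with no hidden agent and finitely many switchings.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
1) We may take $P$ invertible. Put $k=n-h$ and $\rho=1/(1+2\gamma)$. Let $U$ consist of the first $k$ columns of $P$, and let $J$ maximize $\Delta$ among sets of size $h$. For $i\notin J$, the Cauchy--Binet formula gives
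\[
(h+1-k)\,\Delta(J\cup\{i\})=\sum_{l\in J\cup\{i\}}\Delta\big((J\cup\{i\})\setminus\{l\}\big)\leq(h+1)\,\Delta(J).
\]
So the vector $g$ in (\ref{vol}) satisfies $\|g\|^{2}\leq k/(h+1-k)$, and hence $\|g\|_{1}\leq\gamma$. The remainder $p_{i}-gP$ vanishes in its first $k$ coordinates, and $\|p_{i}-gP\|_{1}\leq\rho(1+\gamma)$.

Write the vectors $p_{l}/\rho$, $l\in J$, into the hidden agents. Each of the other $k$ rows is a combination of these vectors and of the inputs $k+1,\ldots,n$, with absolute weights summing to at most $\rho\gamma+\rho(1+\gamma)=1$. Write those rows into agents $1,\ldots,k$, and then multiply the hidden opinions by $\rho$. All rows of $P$ are now stored.

2) Apply Lemma \ref{Ldec} with $k_{j}=j$ and $\alpha=1/(2n)$. Since $\Pr\{B=\emptyset\}\geq1/2$, some outcome has $B=\emptyset$ and $\sum_{i,j}\|d_{ij}\|^{2}\leq16n^{3}\|P\|_{2}^{2}$. Each $E_{j}$ is then a line, and unit vectors spanning these lines are the rows of an upper triangular matrix $\Gamma$. Order the rows of $P$ as they enter the sets $J_{j}$. This gives $P=\Pi\Lambda\Gamma$, where $\Pi$ is a permutation matrix and $\Lambda$ is lower triangular with $\|\Lambda\|_{F}\leq4n^{3/2}\|P\|_{2}$. After changing signs, $\Lambda$ and $\Gamma$ have positive diagonals and $\Pi$ is a signed permutation matrix of determinant one. Write
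\[
P=(2^{-12}\Pi)\,(2^{12}\sqrt n\,\Lambda)\,(\Gamma/\sqrt n).
\]
The last two factors have $\infty$-norm at most one. A triangular matrix with positive diagonal and $\infty$-norm at most one is a product of $n$ updates from Lemma \ref{Lstep}, so it remains to treat $2^{-12}\Pi$.

Call a matrix a {\it layer} if it applies the quarter turn
\[
\begin{bmatrix}0&1\\-1&0\end{bmatrix}
=\begin{bmatrix}1&1\\0&1\end{bmatrix}\begin{bmatrix}1&0\\-1&1\end{bmatrix}\begin{bmatrix}1&1\\0&1\end{bmatrix}
\]
to some disjoint pairs of coordinates and fixes the others. Every permutation is a product of two involutions, and every diagonal sign matrix of determinant one is the square of a layer. So $\Pi$ is a product of four layers, and hence of twelve triangular matrices with unit diagonal and $\infty$-norm at most two. Halving each of them realizes $2^{-12}\Pi$.
\end{IEEEproof}

\begin{rem}
The factorization in part 2) is an LU factorization with polynomial growth after a row permutation. We recall a result of this kind by Shah and Urschel, and claim no priority for it. Theorem \ref{Tupper} needs more: the blocks and the extra rows $B$ remove every superfluous power of $n$ when $h$ is proportional to $n$.
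\end{rem}

Combining the lower and upper bounds gives the main result.

\begin{thm}\label{Tmain}
Let $P$ be uniform on $\mathcal{B}_{n}(\rho)$, where $0<\rho\leq1$ may depend on $n$, and put $\lambda=\rho\sqrt n$. With probability tending to one as $n\to\infty$,
\begin{equation}\label{main}
h(P)\leq\big\lceil26n\sqrt\lambda\,\big\rceil
\qquad\hbox{and, if $\lambda\geq2$,}\qquad
h(P)>n-Cn\left(\frac{\ln\lambda}{\lambda}\right)^{1/3}.
\end{equation}
In particular, $h(P)/n$ tends in probability to $0$ if $\rho\sqrt n\to0$, and to $1$ if $\rho\sqrt n\to\infty$. If instead $P$ is uniform on $\mathcal{S}_{n}$, then with probability tending to one,
\[
n-Cn^{5/6}(\ln n)^{1/3}<h(P)\leq n.
\]
\end{thm}

\begin{IEEEproof}
By (\ref{double}), always $h(P)\leq n$. In the signed model, Lemma \ref{Lrand} gives $\|P\|_{2}\leq4\lambda/n$ with probability tending to one. If $h=\lceil26n\sqrt\lambda\rceil\leq n$, then $4\lambda/n\leq h^{2}/(160n^{3})$ and Theorem \ref{Tupper} applies. For the lower bounds, apply Theorem \ref{Tlower} to the largest integer $h\geq0$ satisfying (\ref{deficit}). If there is no such integer, the bounds are trivial.
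\end{IEEEproof}

The same estimates determine the order of the largest ball of realizable matrices.

\begin{cor}\label{Cradius}
Fix $\eta\in(0,1)$ and let $h=\lfloor\eta n\rfloor$. The largest spectral-norm ball centered at zero and contained in $\mathcal{R}_{n,h}$ has radius $\Theta(1/n)$. If $\eta>1/2$, the largest such $\infty$-norm ball has radius $\Theta(1/\sqrt n)$. The constants depend only on $\eta$.
\end{cor}

\begin{IEEEproof}
The lower bounds on the radii are Theorem \ref{Tupper} and part 1) of Theorem \ref{Tends}. For the upper bounds, fix $\lambda\geq2$ with $C(\ln\lambda/\lambda)^{1/3}\leq1-\eta$. For large $n$, Theorem \ref{Tlower} and Lemma \ref{Lrand} give a matrix outside $\mathcal{R}_{n,h}$ with $\|P\|_{\infty}\leq\lambda/\sqrt n$ and $\|P\|_{2}\leq4\lambda/n$.
\end{IEEEproof}

\begin{rem}
Up to transposition and reversal of time, the transition matrices of a continuous-time Markov chain are those of (\ref{flow}) with nonnegative weights. So $h(P)$ is a lower bound on the number of hidden states studied in \cite{okw:19}. Theorems \ref{Tplane} and \ref{Tmain} show that doubling the state space is asymptotically optimal, both for an explicit family and for most stochastic matrices. Allowing antagonisms does not change this.
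\end{rem}

\begin{rem}
Without hidden agents, the decomposition of \cite{mmh:17} gives
\[
\sum_{j}|\Phi_{ij}|=1-2\sum_{j}\min\{(\Phi_{\mathrm{even}})_{ij},(\Phi_{\mathrm{odd}})_{ij}\}.
\]
Attenuation is thus cancellation between influences that have passed through even and odd numbers of antagonistic interactions. By Theorem \ref{Tmain}, most maps of a given amplitude are out of reach unless this cancellation removes all but a fraction $O(n^{-1/2})$ of the total influence.
\end{rem}

\section{Conclusions and Remarks}\label{sec5}

We have studied the converse of the bound $\|\Phi\|_{\infty}\leq1$ for signed Laplacian flows with freely varying topology, weights and signs. For most linear maps, the number of hidden agents needed has a threshold at amplitude $n^{-1/2}$. Far above it the network must nearly double in size, and far below it a vanishing proportion of hidden agents is enough. The lower bound uses only the continuity and nonexpansiveness of the state transition matrix, so it covers conventional networks and Markov chains as well.

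Several finer questions are not settled here. We do not claim that the exponents $1/2$ and $1/3$ of $\lambda$ in (\ref{main}) are optimal. With no hidden agent, the largest spectral norm up to which every matrix of positive determinant is realizable is located only between the orders $n^{-5/2}$ and $n^{-1}$. The order of the $\infty$-norm radius in Corollary \ref{Cradius} remains open for $\eta\leq1/2$. Finally, the constructions let any two agents interact with either sign, and a prescribed signed digraph may require more agents or more attenuation.

\appendices

\section{Proof of Lemma \ref{Lstep}}\label{ap1}

\begin{IEEEproof}
For piecewise constant weights, 1) is \cite[Corollary 1]{mmh:17}. The general case follows because $\Phi$ depends continuously on the weights in the $L^{1}$ norm.

For 2), suppose first that $\|w\|_{1}=1$. If $w_{i}=1$, there is nothing to do. Otherwise, set $a_{ij}=w_{j}/(1-w_{i})$ for $j\neq i$, and set all other weights to zero. Then $\dot x_{i}=-x_{i}+\sum_{j\neq i}a_{ij}x_{j}$ while the other opinions stay constant, and running this flow for time $-\ln w_{i}$ performs the update.

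If $\|w\|_{1}<1$, perform the update for $w/\|w\|_{1}$ and then rescale $x_{i}$ as follows. Pick $j\neq i$ and $a\in(0,1)$, and apply in turn
\[
x_{i}\leftarrow ax_{i}+(1-a)x_{j},\qquad
x_{i}\leftarrow\frac{x_{i}-(1-a)x_{j}}{2-a}.
\]
Both updates are of the kind already treated. Together they multiply $x_{i}$ by $a/(2-a)$, which takes every value in $(0,1)$.
\end{IEEEproof}

\end{document}
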